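# Monogamy of entanglement and the locality of the quantum neural tangent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid network of Nakaji, Tezuka and Yamamoto, a quantum encoder is read out by random measurements on $n_Q$ blocks of $m$ qubits, and the eigenvalues of a quantum neural tangent kernel set the training speed. Their experiments favoured an intermediate locality $m$. We determine, up to constant factors, the best convergence rate that any encoder can give in the following setting. The classical part has one layer and infinite width. The data are $N$ states of $n$ qubits spread over a constant fraction of operator space, such as a state 2-design. The encoder is an arbitrary channel acting on one copy of the data state, chosen without knowledge of the labels.

When a measurement shot has unit mean square and $n_Q$ is optimized, the best rate for $1\le m\le n$ is of order
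$$N\,16^{-n}\left(2^{-m}+2^{3m-2n}\right).$$
Thus, up to constants, $m=n/2$ is the worst locality, and no locality up to $2n/3$ improves on $m=1$. On an explicit dataset, the threshold $2n/3$ persists for sigmoid networks of fixed depth, while for ReLU networks $m=1$ is optimal up to constants. The main tool is a monogamy inequality for the realignment norm that holds for every channel.

## I. Introduction

### A. Background – Hybrid networks and their locality

Nakaji, Tezuka and Yamamoto [1] introduced a quantum-classical neural network (qcNN) whose training can be solved by neural tangent kernel theory [2]. The output of an encoder is divided into $n_Q$ blocks of $m$ qubits. Each block is rotated at random, and the expectation of a sum of block observables is passed to a wide classical network. In the infinite width limit, training is governed by the quantum neural tangent kernel (QNTK), which is a function of the projected quantum kernel of [3].

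Theorem 6 of [1] gives a condition for the QNTK to be positive definite, and hence for training to converge. It does not say how fast. Section IV B of [1] studies the speed numerically for a one-layer classical part and finds that $m=2$ or $3$ does best among the values tried. The authors conjecture that increasing $m$ need not help and that there is an appropriate value of $m$. They also propose optimizing the encoder.

These two questions are linked, since a locality may perform badly only because the encoder does not suit it. We therefore ask for the convergence rate at locality $m$ under the best possible encoder.

The difficulty is that the blocks are outputs of a single channel. Classical information can be copied into all of them, whereas quantum information has to be shared. A sharp answer requires a sharp bound on this sharing.

### B. Our contribution

We consider $n$-qubit data states and allow the encoder to be any channel on one copy of the state, with unlimited ancillas and gates.

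- **A monogamy inequality.** Suppose a channel maps dimension $d$ to $q$ blocks of dimension $k$. The linear map that lists all its block marginals has trace norm $O(d\sqrt{q+k^2+d})$ (Theorem 1). This bounds the eigenvalues of the one-layer QNTK for every dataset and encoder (Theorem 2).

- **Matching encoders.** For $m\le n$ and $n_Q\ge 2\cdot4^{n-m}$, one of two explicit encoders attains the bound up to a constant (Theorem 3). The optimal strength of the projected kernel is proportional to the sum $n_Q+4^m$, although its number of features is about the product $n_Q4^m$.

- **The rate at each locality.** For spread data, a one-layer classical part and shots of unit mean square, we find the optimal rate for every $1\le m\le n$ up to constants (Theorem 4). It falls exponentially until $m=n/2$ and then rises, regaining its initial order at $m=2n/3$.

- **Deep classical parts.** With the same normalization and a dataset drawn from mutually unbiased bases, we find the best smallest eigenvalue over localities at most $m$, for fixed-depth sigmoid and ReLU networks (Theorem 5).

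In this setting, the conjecture of [1] that larger locality need not help is correct. However, the interior extremum of the one-layer rate is a minimum. This does not contradict the experiments of [1], which use fixed circuits and a classical dataset.

### C. Related works

Small eigenvalues and concentration of quantum kernels are studied in [4–7], and block-local kernels are compared numerically with global ones in [8]. These works do not optimize over all encoding channels. In our setting a second-moment estimate gives the rate bound $O(N8^{-n})$ at every locality, which has the correct order only when $n-m=O(1)$.

The norm in Theorem 1 is that of the realignment criterion [9, 10], applied to several marginals at once. For a channel that measures its input and prepares a product state, the argument of [9, 10] gives the bound $d\sqrt q$. A coherent-state estimate in the manner of Lieb [11] extends this to $O(dk\sqrt q)$ for all channels. The resulting rate bound increases with $m$, so it detects neither the minimum nor the threshold. Theorem 1 replaces $k\sqrt q$ by $k+\sqrt q$ in the relevant range of parameters.

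Monogamy relations for realignment in qubit systems appear in [12]. Results on quantum Darwinism [13, 14] approximate most individual marginals by measure-and-prepare channels, with additive error. We know of no earlier bound on the joint trace norm that is sharp in both the number and the size of the blocks.

Our proof borrows several ideas. Measuring subsystems in sequence and conditioning on the outcomes is used in [13, 15]. The estimator $gg^\dagger-I$ is a Gaussian form of the classical shadow [16]. Coupling to a Gaussian one coordinate at a time follows the pattern of [17]. The matrix inequality we use is due to Bandeira, Boedihardjo and van Handel [18], and we iterate it as in [19].

### D. Structure of the paper

Section II fixes the model. Section III states the theorems and their consequences for training, and Section IV discusses their scope. The proofs are in Appendices A–E.

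## II. Preliminary: The QNTK of a general encoder

### A. Problem settings

Write $d=2^n$, $k=2^m$ and $q=n_Q$, with $1\le m\le n$. Let $\mathbb H_d$ be the space of Hermitian $d\times d$ matrices with the Hilbert–Schmidt inner product, and let $X^\circ$ be the traceless part of $X$.

For matrices, and for linear maps between Hilbert spaces, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. Eigenvalues $\lambda_i$ and singular values $s_i$ are listed in decreasing order. The symbol $\asymp$ means equality up to constant factors. Constants are universal unless stated otherwise.

The data are states $\rho_1,\dots,\rho_N$ on $\mathbb C^d$, as in Sections III D and IV C of [1]. An **encoder** is a channel $\mathcal E$ from $\mathbb C^d$ to $(\mathbb C^k)^{\otimes q}$. It may be designed with full knowledge of the list of states. Let $\Phi_j$ be its marginal on block $j$, and define maps $\mathbb H_d\to\mathbb H_k^{\oplus q}$ by
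$$TX=(\Phi_j(X))_{j=1}^q,\qquad T_0X=(\Phi_j(X)^\circ)_{j=1}^q .$$

The readout is that of [1]. Fix a nonzero traceless $\mathcal O\in\mathbb H_k$, and let $O$ be the sum of its copies on the $q$ blocks. Each input of the classical network is $\operatorname{Tr}[U^\dagger OU\,\mathcal E(\rho)]$, where $U$ is a product of independent block unitaries drawn from a 2-design.

### B. Definition of the QNTK

Let the classical network have $L$ layers, activation $\sigma$ and bias scale $\xi$. The kernels of Theorems 3–5 of [1] are
$$\Theta^{(1)}_{ab}=\Sigma^{(1)}_{ab}=\beta\langle T_0\rho_a,T_0\rho_b\rangle+\xi^2,\qquad \beta=\frac{\operatorname{Tr}\mathcal O^2}{k^2-1},\tag{1}$$
$$\Sigma^{(\ell+1)}_{ab}=\mathbf E[\sigma(h_a)\sigma(h_b)]+\xi^2,\qquad \Theta^{(\ell+1)}_{ab}=\Theta^{(\ell)}_{ab}\dot\Sigma^{(\ell)}_{ab}+\Sigma^{(\ell+1)}_{ab}.\tag{2}$$
Here $h\sim\mathcal N(0,\Sigma^{(\ell)})$ and $\dot\Sigma^{(\ell)}_{ab}=\mathbf E[\sigma'(h_a)\sigma'(h_b)]$. The 2-design calculation behind (1) applies unchanged to mixed states.

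We work throughout in this infinite width limit. For the loss $\mathcal L_t=\frac12|f_t-y|^2$ and learning rate $\eta$, the vector of outputs satisfies
$$f_t-y=e^{-\eta t\Theta^{(L)}}(f_0-y),\qquad f_0\sim\mathcal N(0,\Sigma^{(L)}).\tag{3}$$

Rescaling $\mathcal O$ rescales the kernel, so a comparison of localities needs a common unit. Averaging over $U$ gives $\mathbf E(U^\dagger OU)^2=(q/k)\operatorname{Tr}(\mathcal O^2)I$. The **unit-shot normalization** sets this equal to $I$, so that
$$\beta=\frac{k}{q(k^2-1)},\qquad \frac1{qk}\le\beta\le\frac4{3qk}.\tag{4}$$

**Remark 1.** Under (4), eigenvalues are measured in units of shot noise. Put $\zeta_a=\sqrt\beta\,T_0\rho_a$, which satisfies $|\zeta_a|^2\le1/(k+1)$. If each expectation is estimated from $N_{\rm shot}$ independent shots, the limiting first-layer Gram matrix gains the diagonal term $(1-|\zeta_a|^2)/N_{\rm shot}$. An eigenvalue $\lambda$ exceeds this term only when $N_{\rm shot}$ is at least of order $1/\lambda$.

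### C. Spread datasets

Let $G_{ab}=\operatorname{Tr}(\rho_a\rho_b)-1/d$ and $r=\operatorname{rank}G$. The range of $G$ is the space of label vectors $y_a=\operatorname{Tr}(B\rho_a)$ with $B\in\mathbb H_d$ traceless. To learn an unknown such observable, the network must fit $r$ independent directions. We therefore call $\lambda_r(\Theta^{(1)})$ the **convergence rate**. It is the smallest eigenvalue when $r=N$.

A dataset is **$\alpha$-spread** if
$$r\ge\max\{2,\alpha d^2\}\qquad\text{and}\qquad\lambda_r(G)\ge\alpha N/d^2 .$$

Every state 2-design is $2/3$-spread, because its matrix $G$ has $d^2-1$ nonzero eigenvalues, all equal to $N/(d(d+1))$.

For a second example, take $d/2$ vectors from each of $d+1$ mutually unbiased bases [20]. We call this the **MUB dataset**. Its matrix $G$ is block diagonal with blocks $I_{d/2}-\mathbf 1\mathbf 1^T/d$. Hence $r=N=d(d+1)/2$ and $\frac12I\preceq G\preceq I$, and the dataset is $1/2$-spread.

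## III. Optimal encoders

### A. Theorems

The first result limits the total strength of the marginals of a channel.

**Theorem 1.** *For all positive integers $d,k,q$ and every channel from $\mathbb C^d$ to $(\mathbb C^k)^{\otimes q}$,*
$$\|T\|_1\le C\,d\sqrt{q+k^2+d}.$$

The proof is in Appendix A. It implies a bound on the spectrum of the QNTK, proved in Appendix B.

**Theorem 2.** *For every dataset, every encoder, every $\xi$ and every $2\le i\le N$,*
$$\lambda_i(\Theta^{(1)})\le C\,\beta\,\frac{Nd^2(q+k^2+d)}{i^3}.$$
*Moreover, $\lambda_i(\Theta^{(1)})=0$ if $i>qk^2$.*

By the last assertion, a positive rate on spread data requires at least of order $d^2/k^2$ blocks. That order is also sufficient. Define
$$q_0=\binom{2d/k}{2},\qquad\text{so that}\qquad \frac{d^2}{k^2}\le q_0\le\frac{2d^2}{k^2}.$$

**Theorem 3.** *For every $q\ge q_0$ there is an encoder, independent of the data, such that $T_0I=0$ and*
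$$\|T_0X\|_2^2\ge\frac{q+k^2}{13d^2}\,\|X^\circ\|_2^2\qquad(X\in\mathbb H_d).$$
*Consequently $\Theta^{(1)}\succeq\beta\,\frac{q+k^2}{13d^2}\,G$ for every dataset.*

Appendix C gives two constructions. The *routing encoder* sends a piece of the state coherently to one block, and supplies the term $k^2$. The *copying encoder* measures the state and distributes the result over the blocks, and supplies the term $q$.

When $q\ge q_0$ we have $d\le(q+k^2)/2$. Theorem 3 therefore shows that Theorem 1 is sharp up to a constant in this range. No channel improves on the better of these two encoders by more than a constant factor.

**Theorem 4.** *Let the dataset be $\alpha$-spread, and let $L=1$. The following hold with constants depending only on $\alpha$.*

*(i) For every fixed $\mathcal O$ and $q\ge q_0$,*
$$\sup_{\mathcal E}\lambda_r(\Theta^{(1)})\asymp\beta\,\frac{N(q+k^2)}{d^4}.$$

*(ii) Under the unit-shot normalization, for every $1\le m\le n$,*
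$$\Lambda(m):=\sup_{q\ge1}\,\sup_{\mathcal E}\lambda_r(\Theta^{(1)})\asymp\frac{N}{16^n}\left(2^{-m}+2^{3m-2n}\right).$$

*Both upper bounds also hold for $\lambda_{\lfloor r/2\rfloor+1}(\Theta^{(1)})$.*

The proof is in Appendix D.

### B. Consequence of Theorem 4

Relative to single-qubit readout, the optimal rate behaves as follows.

| Locality | Order of $\Lambda(m)/\Lambda(1)$ | Encoder attaining it |
|---|---|---|
| $1\le m<n/2$ | $2^{-m}$ | copying |
| $m=n/2$ | $2^{-n/2}$ | either |
| $n/2<m\le 2n/3$ | $2^{3m-2n}\le1$ | routing |
| $2n/3<m\le n$ | $2^{3m-2n}>1$ | routing |

Since the upper bound covers half of the $r$ relevant eigenvalues, it also governs random labels.

**Corollary 1.** *In the setting of Theorem 4(ii), fix any encoder. Let $y$ be a standard Gaussian vector in the range of $G$, independent of the initialization. Then*
$$\mathbf E\mathcal L_t\ge\frac r4\,e^{-C_\alpha\eta\Lambda(m)t}.$$
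*Conversely, for $\xi=0$ there is an encoder such that $\mathcal L_t\le e^{-c_\alpha\eta\Lambda(m)t}\mathcal L_0$ almost surely, for every $y$ in the range of $G$.*

The zero predictor has expected loss $r/2$. Reducing this by a factor of four thus takes time at least of order $1/(\eta\Lambda(m))$.

**Remark 2.** Theorem 4(ii) is unchanged if, as in [1], the encoder must be unitary and all its qubits are read out, provided ancillas are allowed. The upper bound already covers this case. For the lower bound, the channels of Theorem 3 have dilations with environment dimension at most $dk^q\le k^{2q}$. Regard the environment as $2q$ further blocks. This adds a positive semidefinite term to (1) and divides $\beta$ by three.

### C. Deep classical parts

Let $\Lambda_L(m)$ be the supremum of $\lambda_{\min}(\Theta^{(L)})$ over all $q$ and all encoders of locality $m$, under the unit-shot normalization.

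**Theorem 5.** *Take the MUB dataset, fix $L\ge2$ and $\xi>0$, and let $n$ be sufficiently large. The following hold for $1\le m\le n$, with constants depending only on $L$, $\xi$ and $\sigma$.*

*(a) Suppose that $\sigma\in C^3$, that its first three derivatives are bounded, and that $\sigma'>0$, as for the sigmoid. Then*
$$\max_{m'\le m}\Lambda_L(m')\asymp4^{-n}\left(1+2^{3m-2n}\right).$$

*(b) If $\sigma$ is the ReLU, then $\Lambda_L(m)\le C\,2^{-n/2}$ and $\Lambda_L(1)\ge c\,2^{-n/2}$.*

The proof is in Appendix E. These two cases cover both nonlinear activations used in the experiments of [1].

## IV. Conclusion

For spread quantum data and a one-layer classical part, we determined up to constants how far encoder design can improve the convergence rate of the qcNN. Under the unit-shot normalization, it is optimal to measure first and distribute the outcome when $m\le n/2$. For $m\ge n/2$ it is optimal to route the state coherently, but this overtakes single-qubit readout only beyond $m=2n/3$.

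The results have three limits. First, the optimal rates concern datasets that occupy a constant fraction of operator space; for other datasets Theorem 2 holds, but we do not claim it is sharp. Second, an encoder that knows the labels may favour a single direction, and an encoder acting on several copies of the state is outside our model. Third, for deep networks we determined the optimum over localities at most $m$, and its order at each individual locality remains open.

## Appendix A: Proof of Theorem 1

A standard complex Gaussian vector $g$ satisfies
$$\mathbf E\,gg^\dagger=I,\qquad \mathbf E[(g^\dagger Yg)\,gg^\dagger]=Y+\operatorname{Tr}(Y)I.\tag{A1}$$

We use the following published inequality.

**Lemma 1** (Corollary 2.2 and Lemma 2.5 of [18]; see also Eq. (1.11) there). *Let $B_i$ be complex matrices of a common size, with both dimensions at most $D$, where $D\ge2$. Let $g_i$ be independent standard complex Gaussians. Then*
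$$\mathbf E\Big\|\sum_ig_iB_i\Big\|\le C\left(\Big\|\sum_iB_iB_i^\dagger\Big\|^{1/2}+\Big\|\sum_iB_i^\dagger B_i\Big\|^{1/2}+v\,(\log D)^{3/2}\right),$$
*where $v=\sup_{|c|=1}\|\sum_ic_iB_i\|_2$.*

The statement in [18] has real Gaussians and square matrices. The form above follows by using the coefficients $B_i/\sqrt2$ and $\mathrm iB_i/\sqrt2$ and padding with zeros.

Throughout this appendix, $A:\mathbb H_k^{\oplus q}\to\mathbb H_d$ is a linear contraction, written $A(Y_1,\dots,Y_q)=\sum_jA_j(Y_j)$. Its complex-linear extension preserves adjoints and is also a Hilbert–Schmidt contraction.

**Lemma 2.** *If $w_1,\dots,w_q\in\mathbb C^k$ are independent standard complex Gaussian vectors, then*
$$\mathbf E\Big\|\sum_jA_j(w_jw_j^\dagger-I)\Big\|\le C\left(\sqrt d+k+\ell^3\right),\qquad \ell=\log(2qkd).$$

*Proof.* Let $w'$ be an independent copy of $w$. Put $a_j=(w_j+w_j')/\sqrt2$ and $b_j=(w_j-w_j')/\sqrt2$. These are independent standard complex Gaussian vectors, and
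$$w_jw_j^\dagger-w_j'w_j'^\dagger=a_jb_j^\dagger+b_ja_j^\dagger .$$
By Jensen's inequality, the expectation in the lemma is at most
$$2\,\mathbf E\Big\|\sum_{j,u}\bar b_{ju}B_{ju}\Big\|,\qquad B_{ju}=A_j(a_je_u^\dagger).$$

Apply Lemma 1 conditionally on $a$. Since $A$ is a contraction, $v\le\max_j|a_j|$. By Gaussian concentration, this has expectation at most $\sqrt k+C\sqrt\ell$.

Next, $\|\sum B_{ju}B_{ju}^\dagger\|^{1/2}=\|Z\|$, where $Z$ is the $d\times qkd$ matrix obtained by placing the $B_{ju}$ side by side. Write $Z=\sum_{j,s}a_{js}C_{js}$. The matrix $C_{js}$ has the block $A_j(e_se_u^\dagger)$ in position $(j,u)$ for each $u$, and zeros elsewhere. We bound the three parameters of Lemma 1 for $Z$.

1. For a unit vector $x$,
$$x^\dagger\Big(\sum_{j,s}C_{js}C_{js}^\dagger\Big)x=\sum_{p=1}^d\sum_{j,s,u}\big|\langle xe_p^\dagger,A_j(e_se_u^\dagger)\rangle\big|^2=\sum_{p=1}^d\|A^*(xe_p^\dagger)\|_2^2\le d.$$

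2. The matrix $\sum C_{js}^\dagger C_{js}$ is block diagonal in $j$. Its $j$th block is positive semidefinite with trace $\sum_{s,u}\|A_j(e_se_u^\dagger)\|_2^2\le k^2$. Its norm is therefore at most $k^2$.

3. For $c=(c_1,\dots,c_q)$ with $c_j\in\mathbb C^k$,
$$\Big\|\sum_{j,s}c_{js}C_{js}\Big\|_2^2=\sum_{j,u}\|A_j(c_je_u^\dagger)\|_2^2\le k|c|^2.$$

Thus $\mathbf E\|Z\|\le C(\sqrt d+k+\sqrt k\,\ell^{3/2})$. The same argument applied to $B_{ju}^\dagger=A_j(e_ua_j^\dagger)$ bounds $\mathbf E\|\sum B_{ju}^\dagger B_{ju}\|^{1/2}$.

The total is at most $C(\sqrt d+k+\sqrt k\,\ell^{3/2}+\ell^2)$. The lemma follows because $2\sqrt k\,\ell^{3/2}\le k+\ell^3$ and $\ell\ge\log2$. ∎

*Proof of Theorem 1.*

**Step 1: Reduction to a random matrix.** By trace-norm duality, choose the contraction $A$ so that $\|T\|_1$ equals the trace of the linear map $AT$ on $\mathbb H_d$.

Let $\gamma$ be the standard Gaussian measure on $(\mathbb C^k)^q$, and define
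$$F(g)=\mathcal E^*\Big(\bigotimes_jg_jg_j^\dagger\Big)\succeq0,\qquad M(g)=\sum_jA_j(g_jg_j^\dagger-I).$$
By (A1),
$$\int\operatorname{Tr}[XF(g)]\,(g_jg_j^\dagger-I)\,d\gamma=\Phi_j(X).$$
Hence $ATX=\int\operatorname{Tr}[XF(g)]\,M(g)\,d\gamma$. Taking the trace of this linear map gives
$$\|T\|_1=\int\operatorname{Tr}[F(g)M(g)]\,d\gamma\le d\;\mathbf E_{g\sim\nu}\|M(g)\|.\tag{A2}$$
Here $\nu$ is the probability measure whose density with respect to $\gamma$ is
$$\frac1d\operatorname{Tr}F(g)=\operatorname{Tr}\Big[\mathcal E(I/d)\bigotimes_jg_jg_j^\dagger\Big].$$

Integrating out the later coordinates shows that, given $g_1,\dots,g_{j-1}$, the vector $g_j$ has density $g_j^\dagger\tau_jg_j$ relative to the standard Gaussian. Here $\tau_j$ is a density matrix depending on $g_1,\dots,g_{j-1}$.

**Step 2: Coupling with independent Gaussians.** We generate $g\sim\nu$ one block at a time. Given the past, choose a random unit vector $u_j$ with conditional mean $\mathbf E\,u_ju_j^\dagger=\tau_j$. For example, pick a column of $\tau_j^{1/2}$ with probability equal to its squared norm, and normalize it.

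Draw a fresh standard complex Gaussian vector $w_j$ and decompose it as
$$w_j=\varrho_je^{\mathrm i\theta_j}u_j+w_j^\perp,\qquad \varrho_j\ge0,\quad w_j^\perp\perp u_j .$$
Define $\tilde\varrho_j\ge0$ and $g_j$ by
$$\tilde\varrho_j^2-\log(1+\tilde\varrho_j^2)=\varrho_j^2,\qquad g_j=\tilde\varrho_je^{\mathrm i\theta_j}u_j+w_j^\perp .$$
This is well defined because $s\mapsto s-\log(1+s)$ is an increasing bijection of $[0,\infty)$.

Since $\Pr(\varrho_j>s)=e^{-s^2}$, we have $\Pr(\tilde\varrho_j>s)=(1+s^2)e^{-s^2}$. The density of $\tilde\varrho_j$ is therefore $s^2$ times that of $\varrho_j$. So, given the past and $u_j$, the vector $g_j$ has density $|u_j^\dagger g_j|^2$ relative to the standard Gaussian. Averaging over $u_j$ gives $g_j^\dagger\tau_jg_j$. Thus $g\sim\nu$, while $w_1,\dots,w_q$ are independent standard Gaussians.

Put $\varepsilon_j=\tilde\varrho_j^2-\varrho_j^2$ and $\delta_j=(\tilde\varrho_j-\varrho_j)e^{\mathrm i\theta_j}$. The inequality $\log(1+s^2)\le s$ for $s\ge0$ gives $0\le\varepsilon_j\le\tilde\varrho_j$. Consequently
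$$\mathbf E\varepsilon_j^2\le\mathbf E\tilde\varrho_j^2=2,\qquad|\delta_j|=\frac{\varepsilon_j}{\tilde\varrho_j+\varrho_j}\le1.\tag{A3}$$

Expanding $g_jg_j^\dagger$ gives $M(g)=M(w)+M_1+M_2$, where
$$M_1=\sum_j\varepsilon_jA_j(u_ju_j^\dagger),\qquad M_2=\sum_jA_j\big(\delta_ju_jw_j^{\perp\dagger}+\bar\delta_jw_j^\perp u_j^\dagger\big).$$

**Step 3: Bounding the three terms.** Lemma 2 bounds $\mathbf E\|M(w)\|$. Since $A$ is a contraction, (A3) gives
$$\mathbf E\|M_1\|\le\mathbf E\|M_1\|_2\le\Big(\sum_j\mathbf E\varepsilon_j^2\Big)^{1/2}\le\sqrt{2q}.$$

For $M_2$, fix a unit vector $x\in\mathbb C^d$ and write $A^*(xx^\dagger)=(Y_1,\dots,Y_q)$. The $Y_j$ are deterministic and Hermitian, and $\sum_j\|Y_j\|_2^2\le1$. We have
$$x^\dagger M_2x=\sum_j2\operatorname{Re}\big(\delta_j\,w_j^{\perp\dagger}Y_ju_j\big).$$

Condition on the past and on $u_j,\varrho_j,\theta_j$. Then $w_j^\perp$ is a standard Gaussian in $u_j^\perp$. By (A3), the $j$th summand is a centered real Gaussian of variance at most $2\|Y_j\|_2^2$. Successive conditioning gives
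$$\mathbf E\exp(s\,x^\dagger M_2x)\le e^{s^2}\qquad(s\in\mathbb R).$$

Take a $1/4$-net of the unit sphere with at most $9^{2d}$ points. The norm of the Hermitian matrix $M_2$ is at most twice the maximum of $|x^\dagger M_2x|$ over the net. The subgaussian maximal inequality gives
$$\mathbf E\|M_2\|\le4\sqrt{\log(2\cdot9^{2d})}\le C\sqrt d.$$

Finally, $\log^3(2qkd)\le C(\sqrt q+k+\sqrt d)$. Substituting the three bounds into (A2) proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Define $R:\mathbb R^N\to\mathbb H_d$ by $Rc=\sum_ac_a\rho_a$. Then $\|R\|_2^2\le N$, and (1) reads
$$\Theta^{(1)}=\beta(T_0R)^*(T_0R)+\xi^2\mathbf 1\mathbf 1^T.$$
The last term has rank at most one, so
$$\lambda_{p+1}(\Theta^{(1)})\le\beta\,s_p(T_0R)^2.\tag{B1}$$

The map $T_0$ is $T$ followed by an orthogonal projection, so $s_j(T_0)\le\|T\|_1/j$. Also $s_j(R)^2\le N/j$. Take $j=\lceil p/2\rceil$. Weyl's inequality $s_{2j-1}(T_0R)\le s_j(T_0)s_j(R)$ and Theorem 1 give
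$$s_p(T_0R)^2\le\frac{8N\|T\|_1^2}{p^3}\le C\,\frac{Nd^2(q+k^2+d)}{p^3}.\tag{B2}$$
The first claim follows with $p=i-1\ge i/2$. The second follows from $\operatorname{rank}\Theta^{(1)}\le q(k^2-1)+1\le qk^2$. ∎

## Appendix C: Proof of Theorem 3

Partition the standard basis of $\mathbb C^d$ into $K=2d/k\ge2$ cells of size $k/2$. There are $q_0$ pairs $e=\{\mu,\nu\}$ of distinct cells. Let $X_e$ be the $k\times k$ principal submatrix of $X$ on the pair $e$. We first show that
$$\sum_e\|(X_e)^\circ\|_2^2\ge\|X^\circ\|_2^2.\tag{C1}$$

Neither side changes when a multiple of $I$ is added to $X$, so assume $\operatorname{Tr}X=0$. Split $X$ into three parts: its entries between different cells, the traceless parts of its diagonal cells, and the scalar parts $x_\mu I_{k/2}$ of those cells. These parts contribute orthogonally to both sides of (C1).

On the left, the first part is counted once and the second $K-1$ times. Since $\sum_\mu x_\mu=0$, the third contributes
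$$\frac k4\sum_{\mu<\nu}(x_\mu-x_\nu)^2=\frac K2\cdot\frac k2\sum_\mu x_\mu^2,$$
which is $K/2$ times its contribution on the right. This proves (C1).

**Routing encoder.** Assign one block to each pair $e$, and set
$$\mathcal E(X)=\frac1{K-1}\sum_eX_e\otimes(I/k)^{\otimes(q-1)},$$
where $X_e$ occupies block $e$. This map is completely positive. It preserves the trace because each cell lies in $K-1$ pairs.

We have $\Phi_e(X)^\circ=(X_e)^\circ/(K-1)$, and unassigned blocks contribute nothing to $T_0$. By (C1),
$$\|T_0X\|_2^2\ge\frac{k^2}{4d^2}\|X^\circ\|_2^2.$$

**Copying encoder.** Measure the POVM $gg^\dagger d\gamma(g)$, where $\gamma$ is now the standard Gaussian measure on $\mathbb C^d$. Let $g_e$ be the restriction of $g$ to the pair $e$. For each $e$, prepare the pure state $u_e=g_e/|g_e|$ in $\lfloor q/q_0\rfloor$ blocks. Leave any remaining blocks maximally mixed.

The vector $u_e$ is uniform on the sphere. It is independent of $|g_e|$ and of the coordinates outside $e$, and $\mathbf E|g_e|^2=k$. The marginal on a block assigned to $e$ is therefore
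$$\mathbf E_\gamma[(g^\dagger Xg)\,u_eu_e^\dagger]=\frac{X_e+\operatorname{Tr}(X_e)I}{k+1}+\frac{\operatorname{Tr}X-\operatorname{Tr}X_e}{k}\,I.$$
Its traceless part is $(X_e)^\circ/(k+1)$. Using (C1) and $\lfloor q/q_0\rfloor\ge q/(2q_0)\ge qk^2/(4d^2)$, we obtain
$$\|T_0X\|_2^2\ge\frac{qk^2}{4d^2(k+1)^2}\|X^\circ\|_2^2\ge\frac q{9d^2}\|X^\circ\|_2^2.$$

Both encoders have $T_0I=0$, and $\max\{k^2/4,\,q/9\}\ge(q+k^2)/13$. The kernel inequality follows by taking $X=Rc$, since $\|(Rc)^\circ\|_2^2=c^TGc$. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Fix $\epsilon>0$ and an integer $p\ge\epsilon d^2$. If $s_p(T_0R)\ne0$, a rank count gives $qk^2\ge\epsilon d^2$. In that case
$$d\le\frac{q+k^2}{2\sqrt\epsilon},\qquad\frac kq\le\frac{k^3}{\epsilon d^2}.$$
So for every $q$ and every encoder, (B2) gives
$$\beta\,s_p(T_0R)^2\le C_\epsilon\,\beta\,\frac{N(q+k^2)}{d^4}.\tag{D1}$$
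Under (4), it also gives
$$\beta\,s_p(T_0R)^2\le C_\epsilon\,\frac N{d^4}\Big(\frac1k+\frac{k^3}{d^2}\Big).\tag{D2}$$

Take $p=\lfloor r/2\rfloor\ge\alpha d^2/3$. By (B1), these inequalities bound $\lambda_{p+1}(\Theta^{(1)})$, and hence $\lambda_r(\Theta^{(1)})$. This proves all the upper bounds.

For the lower bounds, Theorem 3 gives
$$\lambda_r(\Theta^{(1)})\ge\beta\,\frac{q+k^2}{13d^2}\cdot\frac{\alpha N}{d^2},$$
which completes (i). For (ii), choose $q=q_0\le2d^2/k^2$. Then (4) gives
$$\beta(q+k^2)\ge\frac1k+\frac{k^3}{2d^2}.\qquad∎$$

*Proof of Corollary 1.* Let $P$ be the projector onto the range of $G$, and write $\lambda_i=\lambda_i(\Theta^{(1)})$. The vector $f_0$ is centered and independent of $y$. By (3) and Ky Fan's minimum principle,
$$\mathbf E\mathcal L_t\ge\frac12\operatorname{Tr}\big[Pe^{-2\eta t\Theta^{(1)}}\big]\ge\frac12\sum_{i=1}^re^{-2\eta t\lambda_i}\ge\frac r4\,e^{-2\eta t\lambda_{\lfloor r/2\rfloor+1}}.$$
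The first claim follows from Theorem 4.

For the converse, take $\xi=0$ and the encoder of Theorem 3 with $q=q_0$. The null space of $T_0$ consists exactly of the multiples of $I$, so $\Theta^{(1)}$ and $G$ have the same range. This range contains $y$ and, almost surely, $f_0$. On it, every eigenvalue of $\Theta^{(1)}$ is at least $c_\alpha\Lambda(m)$. Now apply (3). ∎

## Appendix E: Proof of Theorem 5

Put $\zeta_a=\sqrt\beta\,T_0\rho_a$ and $\zeta_*=\sqrt\beta\,T_0(I/d)$. These vectors lie in the unit ball, and $\Sigma^{(1)}_{ab}=\langle\zeta_a,\zeta_b\rangle+\xi^2$.

Each $\Phi_j^*$ is unital and positive, so $\|\Phi_j^*(Q)\|\le1$ for every $m$-qubit Pauli operator $Q$. Hence
$$\beta\|T_0\|_2^2=\frac\beta k\sum_j\sum_{Q\ne I}\|\Phi_j^*(Q)\|_2^2\le\frac{\beta q(k^2-1)d}{k}=d.$$
It follows that $\sum_a|\zeta_a-\zeta_*|^2\le\beta\|T_0\|_2^2\,\|G\|\le d$. Since $N\ge d^2/2$, Markov's inequality gives a set $S$ of indices with
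$$|S|\ge d^2/4,\qquad|\zeta_a-\zeta_*|^2\le4/d\quad(a\in S).\tag{E1}$$

**Part (a), upper bound.** Call a kernel on the unit ball *regular* if it has a Hilbert-space feature map $\Psi$ such that $\Psi$ and $D\Psi$ are bounded and $D\Psi$ is Lipschitz. All bounds must be independent of the dimension of the ball. The kernel $\Sigma^{(1)}$ is regular. Sums and products of regular kernels are regular, by taking direct sums and tensor products of feature maps.

Let $W$ be an isonormal Gaussian process on a feature space, and let $\phi$ have bounded first and second derivatives. The map $v\mapsto\phi(W(v))\in L^2$ has derivative $e\mapsto\phi'(W(v))W(e)$, of norm at most $\|\phi'\|_\infty$. By Cauchy–Schwarz and $\mathbf EW(e)^4=3|e|^4$, this derivative is Lipschitz with constant $\sqrt3\,\|\phi''\|_\infty$. Applying this with $\phi=\sigma$ and $\phi=\sigma'$ in (2) shows inductively that $\Theta^{(L)}$ is regular.

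Let $\Psi$ be its feature map. By Taylor's theorem and (E1), for $a\in S$,
$$\Psi(\zeta_a)=\big[\Psi(\zeta_*)-D\Psi(\zeta_*)\zeta_*\big]+D\Psi(\zeta_*)\zeta_a+\omega_a,\qquad|\omega_a|\le C/d.$$
Accordingly, the map $J:c\mapsto\sum_{a\in S}c_a\Psi(\zeta_a)$ is a sum $J_1+J_2+J_3$.

Put $p=\lfloor|S|/2\rfloor\ge d^2/8$. The map $J_1$ has rank at most one. By (D2) and $N\le d^2$,
$$s_p(J_2)^2\le C\beta\,s_p(T_0R)^2\le C\Big(\frac1{kd^2}+\frac{k^3}{d^4}\Big).$$
Also $s_p(J_3)^2\le\|J_3\|_2^2/p\le C/d^2$. Since $J^*J$ is a principal submatrix of $\Theta^{(L)}$, Weyl's inequality yields
$$\lambda_{\min}(\Theta^{(L)})\le s_{2p}(J)^2\le\big(s_p(J_2)+s_p(J_3)\big)^2\le C\Big(\frac1{d^2}+\frac{k^3}{d^4}\Big).$$
The right side increases with $k$, so it also covers all smaller localities.

**Part (a), lower bound.** The orthogonal projection of $\sigma(h_a)$ onto the linear functions of the Gaussian vector $h$ is $\mathbf E[\sigma'(h_a)]\,h_a$. Therefore
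$$\Sigma^{(\ell+1)}\succeq\Delta\,\Sigma^{(\ell)}\Delta,\qquad \Delta=\operatorname{diag}\big(\mathbf E\sigma'(h_a)\big).$$
The variances of the $h_a$ are bounded by a constant, and $\sigma'$ is positive and continuous. Thus $\Delta\succeq cI$.

Since $\Theta^{(L)}\succeq\Sigma^{(L)}$, we obtain $\lambda_{\min}(\Theta^{(L)})\ge c\,\lambda_{\min}(\Theta^{(1)})$. Apply Theorem 4(ii) at the localities $1$ and $m$.

**Part (b), upper bound.** Take distinct $a,b\in S$ and put $\delta=|\zeta_a-\zeta_b|\le4/\sqrt d$. The ReLU is 1-Lipschitz, so in each layer the features of $\Sigma^{(\ell)}$ at $a$ and $b$ are at distance at most $\delta$. Their norms are at least $\xi$. Their angle $\theta$ therefore satisfies
$$\theta/\pi\le\sin(\theta/2)\le\delta/(2\xi).$$

The squared feature distance for $\dot\Sigma^{(\ell)}$ is the probability that $h_a$ and $h_b$ have different signs, which is $\theta/\pi$. All features in (2) have bounded norm. Induction on $\ell$ then gives
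$$2\lambda_{\min}(\Theta^{(L)})\le\Theta^{(L)}_{aa}+\Theta^{(L)}_{bb}-2\Theta^{(L)}_{ab}\le C\delta\le C/\sqrt d.$$

**Part (b), lower bound.** Use $q=d-1$ single-qubit blocks. Apply a fixed unitary $V$, measure in the computational basis, and write each nontrivial parity of the outcome into its own block. Let $\rho_a=\psi_a\psi_a^\dagger$, and let $p_a$ be its outcome distribution. Parseval's identity gives
$$\langle\zeta_a,\zeta_b\rangle=\frac{d\langle p_a,p_b\rangle-1}{3(d-1)}.\tag{E2}$$

We choose $V$ by the probabilistic method. The $\ell_4$ norm is 1-Lipschitz, and a uniform unit vector $x$ has $\mathbf E|x|_4^4=2/(d+1)$. By Lévy's concentration inequality, $|x|_4$ lies within $C\sqrt{\log d/d}$ of $(2/(d+1))^{1/4}$ with probability at least $1-d^{-5}$. A union bound over Haar-random $V$ therefore gives, for large $d$, a unitary such that
$$d\,|Vv|_4^4=2|v|^4\big(1+O(d^{-1/5})\big)$$
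for all the $O(d^4)$ vectors $v=\psi_a$ and $v=\psi_a+\mathrm i^s\psi_b$, with $a\ne b$ and $0\le s\le3$. The latter vectors have $|v|^2=2+O(d^{-1/2})$.

Apply the scalar identity
$$\frac14\sum_{s=0}^3|z+\mathrm i^sz'|^4=|z|^4+|z'|^4+4|z|^2|z'|^2$$
to the coordinates of $V\psi_a$ and $V\psi_b$. It gives $d\langle p_a,p_b\rangle=1+O(d^{-1/5})$ for $a\ne b$, while $d\langle p_a,p_a\rangle=2+O(d^{-1/5})$. By (E2), $|\zeta_a|\asymp d^{-1/2}$, and the cosines $\chi_{ab}$ between distinct $\zeta_a,\zeta_b$ are $O(d^{-1/5})$.

We finish with the standard Hermite argument, as used for example in [21]. Since $Nd^{-11/5}\to0$, Gershgorin's theorem gives $(\chi_{ab}^{11})_{a,b}\succeq\frac12I$ for large $d$.

Write $h_a=\xi g_0+\langle w,\zeta_a\rangle$, with $g_0$ and $w$ independent standard real Gaussians. Let $c_j(t)$ be the $j$th normalized Hermite coefficient of $x\mapsto\mathbf 1[x+t>0]$, and put $t_a=\xi g_0/|\zeta_a|$. Then
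$$\dot\Sigma^{(1)}_{ab}=\mathbf E_{g_0}\sum_{j\ge0}c_j(t_a)\,c_j(t_b)\,\chi_{ab}^j,$$
and each summand is a positive semidefinite matrix.

The function $c_{11}$ is continuous and $c_{11}(0)\ne0$. With probability at least $c/\sqrt d$, the variable $g_0$ is small enough that $|c_{11}(t_a)|\ge|c_{11}(0)|/2$ for every $a$. Keeping only this event and the term $j=11$ gives $\dot\Sigma^{(1)}\succeq c\,d^{-1/2}I$.

By (2) and the Schur product theorem, $\Theta^{(2)}\succeq\xi^2\dot\Sigma^{(1)}$. The diagonal entries of each $\dot\Sigma^{(\ell)}$ equal $1/2$, so the same theorem gives $\lambda_{\min}(\Theta^{(\ell+1)})\ge\frac12\lambda_{\min}(\Theta^{(\ell)})$. Hence $\Lambda_L(1)\ge c\,d^{-1/2}$. ∎
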